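\documentclass[12pt,a4paper]{article}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=2.7cm]{geometry}

\newcommand{\R}{\mathbb R}
\newcommand{\Z}{\mathbb Z}
\newcommand{\E}{\mathbb E}
\renewcommand{\P}{\mathbb P}
\newcommand{\e}{\mathrm e}
\DeclareMathOperator{\diag}{diag}

\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}{Lemma}[section]
\numberwithin{equation}{section}

\begin{document}

\begin{center}
{\bf\large Likelihood Asymptotics for a Functional Marked Point Process
with Cox-Ingersoll-Ross Process Marks:\\ A Short Proof and a Correction}\\[10pt]
Claude. Autonomous unpublished manuscript
\end{center}

\begin{abstract}
This paper gives a short proof of consistency and asymptotic normality for
Cronie's stationary maximum likelihood estimator in the stochastic growth
process. If the mark score of each individual is counted at the time of its
death, the whole score becomes a stationary martingale, and one application of
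the martingale central limit theorem gives the joint limit. No earlier result
on inference for the immigration-death process is used, and the original
restriction on the sampling interval is removed. The original statements need
two corrections. Consistency requires an identifiability condition, which
holds when the growth rate or the diffusion coefficient is known. The stated
covariance matrix is correct when the observed marks are independent, as the
original proof assumes, but for Cox-Ingersoll-Ross marks two of its entries
must be multiplied by explicit factors larger than one. The same proof covers
both kinds of marks.
\end{abstract}

\section{Introduction}

The growth-interaction process of Renshaw and S\"arkk\"a \cite{RS} models a
population, such as a forest stand, whose members arrive, grow and die. Cronie
\cite{Cronie} introduced a version with random growth and no interaction, the
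stochastic growth (SG) process. Its population size is an immigration-death
(ID) process and its marks are independent Cox-Ingersoll-Ross (CIR) processes.
The main results of \cite{Cronie}, Theorems 5.1 and 5.2 there, state that a
maximum likelihood (ML) estimator built from the stationary mark density is
strongly consistent and asymptotically normal.

The proofs in \cite{Cronie} follow Wald \cite{Wald} and Cram\'er
\cite{Cramer}. Everything that concerns the population size is imported from
Cronie and Yu \cite{CronieYu}, who rely on the theory of Dehay and Yao
\cite{DehayYao}. The marks are then joined to the counts through a Lindeberg
condition, which is split into six sums that are estimated one by one. We know
of no other proof of the joint result.

We keep the Wald-Cram\'er outline and supply its ingredients through two
observations. First, the log transition probability of the ID-process is a
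linear term plus the cumulant function of a law with finite support. This
gives all the regularity we need. Second, postponing the mark score of an
individual until it dies changes the total score only by a boundary term, and
turns it into a martingale. The only limit theorems for dependent variables
that we use are the ergodic theorem and the central limit theorem for
stationary martingale differences \cite{Billingsley,Ibragimov}.

The two theorems cannot be proved exactly as printed, for two reasons.
\begin{itemize}
\item[1)] The stationary density depends on the growth rate $\lambda$ and the
diffusion coefficient $\sigma$ only through $2\lambda/\sigma^2$. Consistency
for all five parameters can therefore fail. We prove it for the four
identifiable ones, on any compact parameter space.
\item[2)] In \cite{Cronie} the successive values of a stationary CIR-process
are treated as independent, which they are not. Under that independence
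assumption we obtain exactly the covariance matrices of \cite{Cronie}. For
CIR-marks we obtain the correct matrices, and they are different.
\end{itemize}
In neither case do we need the condition
$(\log(\alpha_0+\mu_0)-\log\alpha_0)/\mu_0\ge2\Delta$ that \cite{Cronie}
imposes on the sampling interval $\Delta$.

Several of the tools have a history. Writing a stationary sum as a martingale
plus a boundary term is Gordin's method \cite{Gordin}; here the decomposition
is explicit. The sampled ID-process is the Poisson INAR(1) chain. Its
ML-estimator was studied by Franke and Seligmann \cite{FS}, and the expression
of its likelihood derivatives through conditional moments of the number of
survivors appears in Freeland and McCabe \cite{FM}; see also \cite{DAW}.
Kessler \cite{Kessler} studied estimation from the invariant density of a
single diffusion, and eigenfunctions were used for diffusion inference in
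\cite{KS}.

Section \ref{SecModel} defines the process, Section \ref{SecDist} states the
facts we need about its components, and Section \ref{SecML} defines the
estimator. The theorems are stated in Section \ref{SecAs}. Section
\ref{SecEval} shows that the two corrections are necessary, and Section
\ref{SecDisc} comments on the scope of the argument. The lemmas and theorems
are proved in the Appendix.

\section{The SG-process}\label{SecModel}

Let $\R_+=(0,\infty)$ and $\theta=(\lambda,K,\sigma,\alpha,\mu)\in\R_+^5$, with
$2\lambda\ge\sigma^2$. As in \cite[Section 5]{Cronie}, the study region has
unit area. The locations of the individuals do not enter the estimator, so we
omit them.

The population is empty at time $0$. Individuals are born at the times $B_i$ of
a Poisson process of rate $\alpha$. Independently of the births, they have iid
exponential lifetimes $L_i$ of rate $\mu$. We sample at the times $k\Delta$,
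where $\Delta>0$ is fixed, and write
\[
\Omega_k=\{i:B_i\le k\Delta<B_i+L_i\},\qquad N_k=|\Omega_k|.
\]
For each $i\in\Omega_k$ we observe a mark $m_{ik}>0$.

Let $\pi$ be the Gamma law with shape $a=2\lambda/\sigma^2$ and mean $K$. Each
individual carries a strictly stationary sequence $(Z_{i,r})_{r\ge1}$ with
marginal law $\pi$, and shows the mark $Z_{i,r}$ the $r$th time it is observed.
These sequences are iid copies of a sequence $(Z_r)_{r\geq1}$, and they are
independent of the births and lifetimes. We consider two cases.
\begin{itemize}
\item[(I)] \emph{Independent marks.} The $Z_r$ are independent. This is what
the density (3.6) and the asymptotic proofs in \cite{Cronie} assume about the
marks.
\item[(C)] \emph{CIR-marks.} We have $m_{ik}=Y_i(k\Delta-B_i)$, where the $Y_i$
are iid copies, independent of the births and lifetimes, of the stationary
solution of
\begin{equation}\label{SDE}
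dY(t)=\lambda(1-Y(t)/K)\,dt+\sigma\sqrt{Y(t)}\,dW(t),\qquad Y(0)\sim\pi.
\end{equation}
This is the process defined in \cite{Cronie}. By stationarity, the age of an
individual at its first observation does not affect the law of its marks.
Hence the description above holds with $Z_r=Y(r\Delta)$.
\end{itemize}

\section{Distributional properties of the components}\label{SecDist}

\subsection{Properties of the CIR-process}

The logarithm of the stationary density is
\begin{equation}\label{logpi}
\log\pi(z;a,K)=a\log(a/K)-\log\Gamma(a)+(a-1)\log z-az/K.
\end{equation}
With $\psi=\Gamma'/\Gamma$, its gradient in $(a,K)$ is $s=(s_1,s_2)^T$, where
\[
s_1(z)=\log(az/K)-\psi(a)+1-z/K,\qquad s_2(z)=a(z-K)/K^2.
\]
As in any regular exponential family, $\E[s(Z_1)]=0$, and the covariance matrix
of $s(Z_1)$ is minus the expected Hessian of \eqref{logpi}. This matrix is
\[
J=\diag\big(C/a,\ a/K^2\big),\qquad C=a\psi'(a)-1,
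\]
and $C>0$ because $s_1$ is not constant. For $h\ge0$ put
\[
R_h=\E[s(Z_1)s(Z_{1+h})^T],\qquad R_{-h}=R_h^T.
\]
Then $R_0=J$, and in case (I) all other $R_h$ vanish. The next lemma is needed
only to evaluate the correction factors in case (C).

\begin{lem}\label{LemCIR}
Let $b=\e^{-\lambda\Delta/K}$, $(a)_r=a(a+1)\cdots(a+r-1)$ and
$c_r=(r-1)!/(r\,(a)_r)$. In case (C), for all $h\in\Z$,
\[
R_h=\diag\Big(\sum_{r\ge2}c_rb^{r|h|},\ \frac a{K^2}b^{|h|}\Big).
\]
In particular, $\sum_{r\ge2}c_r=C/a$.
\end{lem}

\subsection{Properties of the ID-process}

Put
\[
q=\e^{-\mu\Delta},\qquad \rho=\frac\alpha\mu(1-q),\qquad
\tau=1-q-\mu\Delta q.
\]
An individual alive at one sample time survives to the next with probability
$q$, independently of the past and of the other individuals. The number of
newcomers alive at the next sample time is an independent Poisson variable with
mean $\int_0^\Delta\alpha\e^{-\mu t}dt=\rho$. Thus $(N_k)$ is a Markov chain
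with transition probabilities
\begin{equation}\label{trans}
p(y|x)=p(y|x;\alpha,\mu)
=\sum_{j=0}^{x\wedge y}\binom xjq^j(1-q)^{x-j}\,
\frac{\e^{-\rho}\rho^{y-j}}{(y-j)!}>0.
\end{equation}
The Poisson law $\pi_N$ with mean $\alpha/\mu$ is invariant, since
$q\alpha/\mu+\rho=\alpha/\mu$. With $p(-1|x)=0$, set
\[
\Xi=\sum_{x,y\ge0}\pi_N(x)\frac{p(y-1|x)^2}{p(y|x)}.
\]

\begin{lem}\label{LemID}
Let $g(x,y)$ be the gradient of $\log p(y|x)$ in $(\alpha,\mu)$.
\begin{itemize}
\item[(i)] For $(\alpha,\mu)$ in a compact subset of $\R_+^2$, the derivatives
of $\log p(y|x)$ of orders one to three are bounded by a constant times
$(1+x+y)^3$.
\item[(ii)] We have $\sum_yg(x,y)p(y|x)=0$ for every $x$. Under the law
$\pi_N(x)p(y|x)$, the matrix $I_N=\E[gg^T]$ is minus the expected Hessian of
$\log p$.
\item[(iii)] The matrix $I_N$ is positive definite, and
\begin{equation}\label{IN}
I_N=A\begin{pmatrix}\Xi-1&1\\1&\rho(1+q)\end{pmatrix}A^T,\qquad
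A=\begin{pmatrix}\rho/\alpha&0\\
\alpha(\mu\Delta-\tau)/\mu^2&-\Delta/(1-q)\end{pmatrix}.
\end{equation}
\end{itemize}
\end{lem}

Multiplying out \eqref{IN}, and using $1-q=\mu\rho/\alpha$ and
$\det A=-\Delta/\mu$, gives the entries and the inverse of $I_N$:
\begin{align*}
I_{11}&=(\Xi-1)\frac{\rho^2}{\alpha^2},\qquad
I_{12}=\frac{(\Xi-1)\rho(\mu\Delta-\tau)-\mu\Delta}{\mu^2},\\
I_{22}&=\frac{\alpha^2\Delta(2\tau-\mu\Delta)}{\rho\mu^3}
+\frac{\alpha^2\Delta^2q}{\rho\mu^2}
+\frac{(\Xi-1)\alpha^2(\tau-\mu\Delta)^2}{\mu^4},\\
I_N^{-1}&=\frac{\mu^2}{\Delta^2\big(\rho(1+q)(\Xi-1)-1\big)}
\begin{pmatrix}I_{22}&-I_{12}\\-I_{12}&I_{11}\end{pmatrix}.
\end{align*}
These are formulas (5.2) and (5.3) of \cite{Cronie}, where the symbol $t$ in
the entry $I_{22}$ should read $\Delta$.

\section{Maximum likelihood estimation}\label{SecML}

Let $\Theta$ be a compact subset of $\{\theta\in\R_+^5:2\lambda\ge\sigma^2\}$.
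The stationary log-likelihood of \cite[Section 4.2]{Cronie} depends on $\theta$
only through
\[
\beta=\beta(\theta)=(a,K,\alpha,\mu)\in\R_+^4.
\]
It equals $\sum_{k=1}^n\ell_k(\beta)$, where
\begin{equation}\label{ell}
\ell_k(\beta)=\sum_{i\in\Omega_k}\log\pi(m_{ik};a,K)
+\log p(N_k|N_{k-1};\alpha,\mu).
\end{equation}
Let $\hat\theta_n$ be any measurable maximiser over $\Theta$, and put
$\hat\beta_n=\beta(\hat\theta_n)$. If $\lambda$ or $\sigma$ is known, the
maximum is taken over the corresponding slice of $\Theta$, which is again
compact. We keep the name ML-estimator, although in case (C) the criterion
ignores the serial dependence of the marks.

\section{Asymptotic inference under stationarity}\label{SecAs}

Let $\theta_0\in\Theta$ be the true parameter and $\beta_0=\beta(\theta_0)$. A
subscript $0$ denotes evaluation at $\theta_0$. Both theorems hold in both
cases (I) and (C), and for every $\Delta>0$.

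\begin{thm}[Consistency]\label{ThmCons}
Almost surely, $\hat\beta_n\to\beta_0$. If $\theta_0$ is the only point of
$\Theta$ with $\beta(\theta)=\beta_0$, then $\hat\theta_n\to\theta_0$ almost
surely. In particular, the latter holds when $\lambda_0$ or $\sigma_0$ is
known.
\end{thm}

Put $\kappa_1=\kappa_2=1$ in case (I). In case (C) put, with all quantities
evaluated at $\theta_0$,
\begin{equation}\label{kappa}
\kappa_1=\frac aC\sum_{r\ge2}c_r\frac{1+qb^r}{1-qb^r},\qquad
\kappa_2=\frac{1+qb}{1-qb}.
\end{equation}

\begin{thm}[Asymptotic normality]\label{ThmAN}
If $\beta_0$ is an interior point of $\beta(\Theta)$, then
\begin{equation}\label{CLTbeta}
\sqrt n(\hat\beta_n-\beta_0)\stackrel d\longrightarrow
N\Big(0,\ \diag\Big(\kappa_1\frac{\mu_0}{\alpha_0}\frac{a_0}{C_0},\
\kappa_2\frac{\mu_0}{\alpha_0}\frac{K_0^2}{a_0},\
I_N(\theta_0)^{-1}\Big)\Big).
\end{equation}
Moreover, let $\theta_0$ be an interior point of $\Theta$.
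\begin{itemize}
\item[(i)] If $\lambda_0$ is known, then
$\sqrt n(\hat K_n-K_0,\hat\sigma_n-\sigma_0,\hat\alpha_n-\alpha_0,
\hat\mu_n-\mu_0)$ converges in distribution to the centred normal law with
covariance matrix
\[
\diag\Big(\kappa_2\frac{\mu_0}{\alpha_0}\frac{K_0^2\sigma_0^2}{2\lambda_0},\
\kappa_1\frac{\mu_0}{\alpha_0}\frac{\sigma_0^4}{8\lambda_0C_0},\
I_N(\theta_0)^{-1}\Big).
\]
\item[(ii)] If $\sigma_0$ is known, then
$\sqrt n(\hat\lambda_n-\lambda_0,\hat K_n-K_0,\hat\alpha_n-\alpha_0,
\hat\mu_n-\mu_0)$ converges in distribution to the centred normal law with
covariance matrix
\[
\diag\Big(\kappa_1\frac{\mu_0}{\alpha_0}\frac{\lambda_0\sigma_0^2}{2C_0},\
\kappa_2\frac{\mu_0}{\alpha_0}\frac{K_0^2\sigma_0^2}{2\lambda_0},\
I_N(\theta_0)^{-1}\Big).
\]
\end{itemize}
\end{thm}

With $\kappa_1=\kappa_2=1$, parts (i) and (ii) are the conclusions of
\cite[Theorem 5.2]{Cronie}.

\section{Evaluation of the estimators}\label{SecEval}

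We first show that the identifiability condition in Theorem \ref{ThmCons}
cannot be dropped. Take
\[
\Theta=[1,2]\times[1,3]\times\{1,\sqrt2\}\times[1,3]^2,\qquad
\theta_0=(1,2,1,2,2).
\]
These satisfy the hypotheses of \cite[Theorem 5.1]{Cronie}. The shape $a$
ranges over $[2,4]$ when $\sigma=1$, and over $[1,2]$ when $\sigma=\sqrt2$.
Hence $\beta_0=(2,2,2,2)$ is interior to $\beta(\Theta)=[1,4]\times[1,3]^3$,
and \eqref{CLTbeta} gives $\P(\hat a_n<2)\to1/2$. On this event
$\hat\sigma_n=\sqrt2\ne\sigma_0$. So $\hat\theta_n$ is inconsistent in both
cases (I) and (C), whichever maximiser is chosen.

Next consider the variances in case (C). By Lemma \ref{LemCIR}, $\kappa_1$ is a
weighted average of numbers larger than one, and clearly $\kappa_2>1$. The two
mark variances in \cite[Theorem 5.2]{Cronie} are therefore too small for every
$\theta_0$ and every $\Delta$. The difference can be large. For the values
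$\lambda_0=0.5$, $K_0=5$, $\mu_0=0.01$ and $\Delta=1$, which occur in the
simulations of \cite{Cronie}, we get $\kappa_2=\coth(0.055)\approx18.2$. The
asymptotic standard error of $\hat K_n$ is then more than four times its value
under independence.

\section{Discussion}\label{SecDisc}

The proof needs no Markov or mixing property of the marks, because the
exponential lifetimes already limit their dependence. For any strictly
stationary sequence $(Z_r)$ with marginal law $\pi$, it gives Theorem
\ref{ThmCons}, and it gives \eqref{CLTbeta} with upper left block
\[
\frac{\mu_0}{\alpha_0}\,J^{-1}\Big(\sum_{h\in\Z}q^{|h|}R_h\Big)J^{-1}.
\]
In case (C), the failure of identifiability is a defect of the criterion
\eqref{ell} and not of the model. The lag-one correlation
$b=\e^{-\lambda\Delta/K}$ of the marks, together with $a$ and $K$, determines
both $\lambda$ and $\sigma$.

\appendix
\section{Appendix: Proofs}

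\subsection{Proof of Lemma \ref{LemCIR}}

The process $X=aY/K$ has generator
$(\lambda/K)(x\partial_x^2+(a-x)\partial_x)$ and invariant density
$x^{a-1}\e^{-x}/\Gamma(a)$. We use the classical spectral decomposition of this
diffusion (see e.g.\ \cite[Section 2.7.3]{BGL}). The Laguerre polynomials
\[
P_r(x)=\frac{x^{1-a}\e^x}{r!}\frac{d^r}{dx^r}\big(x^{r+a-1}\e^{-x}\big),
\qquad r\ge0,
\]
form an orthogonal basis of $L^2$ of the invariant law, with squared norms
$(a)_r/r!$, and
$\E[P_r(X(t))\mid X(0)]=\e^{-r\lambda t/K}P_r(X(0))$.

Integrating by parts $r$ times gives $\E[P_r(X)\log X]=-1/r$ for $r\ge1$; the
boundary terms vanish since $a>0$. As $P_1(x)=a-x$, we have
\[
s_1(Y)=\log X-\psi(a)+P_1(X)/a,\qquad s_2(Y)=-P_1(X)/K.
\]
So $s_1$ is orthogonal to $P_0$ and $P_1$, and for $r\ge2$ its projection on
$P_r$ has squared norm $r^{-2}\,r!/(a)_r=c_r$. The function $s_2$ is a multiple
of $P_1$ with squared norm $a/K^2$. Parseval's identity now gives the formula
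for $R_h$. \qed

\subsection{Proof of Lemma \ref{LemID}}

(i) Put $\eta=\log\frac q{(1-q)\rho}$. By \eqref{trans},
\begin{equation}\label{cumulant}
\begin{split}
\log p(y|x)&=-\rho+x\log(1-q)+y\log\rho+\Lambda(\eta),\\
\Lambda(\eta)&=\log\sum_{j=0}^{x\wedge y}\binom xj\frac{\e^{j\eta}}{(y-j)!}.
\end{split}
\end{equation}
The first three derivatives of $\Lambda$ are the mean, the variance and the
third central moment of a law on $\{0,\dots,y\}$. They are thus bounded by $y$,
$y^2$ and $y^3$. Since $\rho$, $\log\rho$, $\log(1-q)$ and $\eta$ are smooth in
$(\alpha,\mu)$, the chain rule gives (i).

(ii) For fixed $x$, the sum $\sum_yp(y|x)=1$ is a finite combination, with
smooth coefficients, of exponential series in $\rho$. We may therefore
differentiate it termwise. One differentiation gives the first claim. A second
one, followed by averaging over $x$, gives the other; the expectations are
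finite by (i).

(iii) Differentiating the Poisson weights in \eqref{trans} gives
$\partial_\rho p(y|x)=p(y-1|x)-p(y|x)$. Define
\[
U=\partial_\rho\log p=\frac{p(y-1|x)}{p(y|x)}-1,\qquad V=y-qx-\rho.
\]
By \eqref{cumulant}, $\rho U=y-\rho-\Lambda'$ and
$q(1-q)\partial_q\log p=\Lambda'-qx=V-\rho U$. Since
\[
\partial_\alpha\rho=\rho/\alpha,\qquad
\partial_\mu\rho=-\alpha\tau/\mu^2,\qquad \partial_\mu q=-\Delta q,
\]
it follows that $g=A(U,V)^T$. Under the law $\pi_N(x)p(y|x)$ we have
\begin{align*}
\E[U^2]&=\Xi-2+1=\Xi-1,\\
\E[UV\mid x]&=\sum_y\big(p(y-1|x)-p(y|x)\big)(y-qx-\rho)=1,\\
\E[V^2]&=q(1-q)\alpha/\mu+\rho=\rho(1+q),
\end{align*}
and $\Xi<\infty$ because $|U|\le1+y/\rho$. This proves \eqref{IN}. At
$(x,y)=(0,0)$ and $(1,0)$ the vector $(U,V)$ takes the linearly independent
values $(-1,-\rho)$ and $(-1,-q-\rho)$. Both points have positive probability
and $A$ is invertible, so $I_N$ is positive definite. \qed

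\subsection{Proofs of Theorem \ref{ThmCons} and Theorem \ref{ThmAN}}

We use Birkhoff's ergodic theorem and the following theorem of Billingsley
\cite{Billingsley} and Ibragimov \cite{Ibragimov}, extended to vectors by the
Cram\'er-Wold device: \emph{if $(\xi_k)$ is a stationary ergodic sequence of
square integrable martingale differences, then
$n^{-1/2}\sum_{k=1}^n\xi_k\stackrel d\to N(0,\E[\xi_1\xi_1^T])$.}

To apply them, extend the Poisson process of births to all of $\R$. The cohorts
born in $((k-1)\Delta,k\Delta]$, $k\in\Z$, recorded with their birth times
relative to $k\Delta$, their lifetimes and their mark sequences, are iid. Each
of the sequences $\ell_k$, $F_k$, $H_k$ and $\xi_k$ below is a fixed function
of the shifted cohort sequence, and is therefore stationary and ergodic. Also,
$N_k$ is Poisson with mean $\int_0^\infty\alpha_0\e^{-\mu_0t}dt=\alpha_0/\mu_0$.

The original process is recovered by deleting the individuals born before time
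$0$. Only finitely many of them are alive at time $0$, and they all die. So,
almost surely, the deletion changes the observations at only finitely many
$k\geq0$. This affects neither the limits of the averages below nor the limit
law in \eqref{scoreCLT}, and we compute these limits for the extended process.
Dots denote derivatives in $\beta$.

\begin{proof}[Proof of Theorem \ref{ThmCons}]
Let $\mathcal B\subset\R_+^4$ be a compact box containing $\beta(\Theta)$. By
\eqref{logpi} and Lemma \ref{LemID}(i), there is a constant $c$ such that the
derivatives of $\ell_k$ of orders one to three are bounded in norm on
$\mathcal B$ by
\begin{equation}\label{envelope}
F_k=c\Big((1+N_{k-1}+N_k)^3+\sum_{i\in\Omega_k}(m_{ik}+|\log m_{ik}|)\Big).
\end{equation}
This variable is integrable, so $\bar F_n=n^{-1}\sum_{k=1}^nF_k$ is almost
surely bounded. Put
\[
Q_n(\beta)=\frac1n\sum_{k=1}^n\big(\ell_k(\beta)-\ell_k(\beta_0)\big),\qquad
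Q(\beta)=\E[\ell_1(\beta)-\ell_1(\beta_0)].
\]
Almost surely, $Q_n\to Q$ on a countable dense subset of $\mathcal B$. Since
$Q_n$ and $Q$ have Lipschitz constants $\bar F_n$ and $\E[F_1]$, the
convergence is uniform on $\mathcal B$.

In terms of Kullback-Leibler divergences,
\begin{align*}
-Q(\beta)={}&\frac{\alpha_0}{\mu_0}
\mathrm{KL}\big(\pi(\cdot;a_0,K_0)\,\big\|\,\pi(\cdot;a,K)\big)\\
&+\sum_{x\ge0}\P(N_0=x)\,
\mathrm{KL}\big(p(\cdot|x;\alpha_0,\mu_0)\,\big\|\,p(\cdot|x;\alpha,\mu)\big).
\end{align*}
Thus $Q(\beta)\ge0$ forces every divergence to vanish. A Gamma law determines
$(a,K)$. The values $p(0|0)=\e^{-\rho}$ and $p(0|1)=(1-q)\e^{-\rho}$ determine
$(\rho,q)$, and hence $(\alpha,\mu)$. So $Q(\beta)\ge0$ only for
$\beta=\beta_0$.

Now $Q_n(\hat\beta_n)\ge Q_n(\beta_0)=0$. By uniform convergence, $Q\ge0$ at
every limit point of $(\hat\beta_n)$, whence $\hat\beta_n\to\beta_0$. The
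statement about $\hat\theta_n$ follows because $\Theta$ is compact and
$\beta(\cdot)$ is continuous.
\end{proof}

\begin{proof}[Proof of Theorem \ref{ThmAN}]
The quantities $s,g,J,R_h,I_N$ and the model parameters are taken at
$\theta_0$, and we drop their subscript $0$.

\underline{Counting the score at death}:
Let $D_k=\Omega_{k-1}\setminus\Omega_k$, and let $G_i$ be the total number of
times individual $i$ is observed. Define
\[
\zeta_k=\sum_{i\in D_k}\sum_{r=1}^{G_i}s(Z_{i,r}),\qquad
H_k=\sum_{i\in\Omega_k}\ \sum_{j\le k:\,i\in\Omega_j}s(m_{ij}),\qquad
\xi_k=\begin{pmatrix}\zeta_k\\ g(N_{k-1},N_k)\end{pmatrix}.
\]
Here $\zeta_k$ is the lifetime score of those who have just died, and $H_k$ is
the score accumulated so far by the living. Both are almost surely finite sums,
and $H_k=H_{k-1}-\zeta_k+\sum_{i\in\Omega_k}s(m_{ik})$. Hence
\begin{equation}\label{cobound}
\sum_{k=1}^n\dot\ell_k(\beta_0)
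=\sum_{k=1}^n\xi_k+\begin{pmatrix}H_n-H_0\\0\end{pmatrix}.
\end{equation}
Since $H_n$ has the same law as $H_0$, we have $(H_n-H_0)/\sqrt n\to0$ in
probability.

\underline{The martingale property}:
Let $\mathcal G$ be generated by all birth and death times. Let $\mathcal F_k$
be generated by the births and deaths up to time $k\Delta$, including who died
when, and by the mark sequences of those who have died by then. Then $\xi_k$ is
$\mathcal F_k$-measurable. The marks are independent of $\mathcal G$, so given
$\mathcal F_{k-1}$ the count $N_k$ still has law $p(\cdot|N_{k-1})$. By Lemma
\ref{LemID}(ii),
\[
\E[g(N_{k-1},N_k)\mid\mathcal F_{k-1}]=0.
\]
The members of $D_k$ are alive at time $(k-1)\Delta$, so $\mathcal F_{k-1}$
does not reveal their marks. Given $\mathcal F_{k-1}\vee\mathcal G$, the set
$D_k$ and the numbers $G_i$ are known, while the mark sequences of the members
of $D_k$ are independent copies of $(Z_r)$. Therefore
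\[
\E[\zeta_k\mid\mathcal F_{k-1}\vee\mathcal G]=0.
\]
The next step shows that $\zeta_k$ is square integrable. So $(\xi_k)$ is a
martingale difference sequence, and its two blocks are uncorrelated because
$g(N_{k-1},N_k)$ is $\mathcal G$-measurable.

\underline{The variance}:
An individual satisfies $i\in D_k$ and $G_i\ge r$ exactly when it belongs to
$\Omega_{k-r}$, survives $r-1$ further steps, and dies in the next one. The
expected number of such individuals is $(\alpha/\mu)q^{r-1}(1-q)$. Given
$\mathcal G$, different individuals contribute independent centred terms to
$\zeta_k$. Hence
\[
\E[\zeta_k\zeta_k^T]
=\frac\alpha\mu\sum_{r,r'\ge1}(1-q)q^{\max(r,r')-1}R_{r'-r}
=\frac\alpha\mu\Sigma,\qquad \Sigma=\sum_{h\in\Z}q^{|h|}R_h.
\]
The sums converge absolutely, since the $R_h$ are bounded by the
Cauchy-Schwarz inequality. The martingale central limit theorem and
\eqref{cobound} now give
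\begin{equation}\label{scoreCLT}
\sqrt n\,\dot Q_n(\beta_0)\stackrel d\longrightarrow
N\Big(0,\diag\Big(\frac\alpha\mu\Sigma,\ I_N\Big)\Big).
\end{equation}

\underline{Taylor expansion}:
By the ergodic theorem and Lemma \ref{LemID}, $-\ddot Q_n(\beta_0)$ converges
almost surely to the invertible matrix $\diag(\frac\alpha\mu J,I_N)$. By
Theorem \ref{ThmCons}, $\hat\beta_n$ is eventually interior to $\beta(\Theta)$,
and then
\[
0=\dot Q_n(\hat\beta_n)
=\dot Q_n(\beta_0)+\big(\ddot Q_n(\beta_0)+E_n\big)(\hat\beta_n-\beta_0),
\]
where $\|E_n\|\le\bar F_n|\hat\beta_n-\beta_0|\to0$ by \eqref{envelope}.
Slutsky's lemma and \eqref{scoreCLT} yield
\[
\sqrt n(\hat\beta_n-\beta_0)\stackrel d\longrightarrow
N\Big(0,\diag\Big(\frac\mu\alpha J^{-1}\Sigma J^{-1},\ I_N^{-1}\Big)\Big).
\]
In case (I), $\Sigma=J$. In case (C), Lemma \ref{LemCIR} and the identity
$\sum_{h\in\Z}w^{|h|}=(1+w)/(1-w)$, $0<w<1$, give
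$\Sigma=\diag(\kappa_1,\kappa_2)J$. This proves \eqref{CLTbeta}.

Finally, if $\lambda$ or $\sigma$ is fixed, the remaining four parameters are
mapped to $\beta$ by a diffeomorphism of $\R_+^4$. So $\beta_0$ is interior to
the image of the slice of $\Theta$, and \eqref{CLTbeta} applies to that slice.
In (i) we have $\sigma=\sqrt{2\lambda/a}$, and in (ii) we have
$\lambda=a\sigma^2/2$. Both parts follow from the delta method, since
\[
\Big(\frac{\sigma}{2a}\Big)^2\frac aC=\frac{\sigma^4}{8\lambda C},\qquad
\Big(\frac{\sigma^2}2\Big)^2\frac aC=\frac{\lambda\sigma^2}{2C},\qquad
\frac{K^2}a=\frac{K^2\sigma^2}{2\lambda}.\qedhere
\]
\end{proof}

\end{document}
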